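# Short Paths of Addition Masks Between Real-Valued Matrices with Equal Row and Column Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real-valued matrix can be randomized without changing its row and column sums by adding $2\times2$ masks to it. Ojala *et al.* showed that masks connect any two matrices in $[0,1]^{m\times n}$ with the same sums, with no entry ever leaving $[0,1]$. We study how many masks are needed. If the size of a mask is unrestricted, two such matrices that differ in $S$ entries are connected by at most $S+o(mn)$ masks as $\min(m,n)\to\infty$. Generic pairs require at least $(m-1)(n-1)$ masks, so the largest distance is $(1+o(1))mn$. If the masks have size at most $s\le1$, the distance of every pair is $\omega/s+O(mn)$, where $\omega$ is the value of a linear program that ignores the range of the entries.

**Keywords:** real-valued matrix; fixed margins; addition mask; irreducibility; diameter; Markov chain Monte Carlo

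## 1. INTRODUCTION

Randomization tests compare a data matrix with random matrices that retain some of its statistics. The random matrices are often produced by a long sequence of local modifications. Two basic questions about a modification are which matrices it can reach and how many steps it needs to reach them.

For real-valued data, Ojala *et al.* [1] use the modification `Mask`. It adds a number $\alpha\in[-s,s]$ to two opposite corners of a rectangle and subtracts it from the other two. Theorem 4 of Ref. [1] states that masks connect any two matrices $A,B\in[0,1]^{m\times n}$ with equal row and column sums, through matrices with entries in $[0,1]$. The proof shows that a descent cannot get stuck, and it gives no bound on the number of steps.

In this paper we give sharp quantitative forms of that theorem. Let $N_s(A,B)$ be the least number of masks needed. The value $s=1$ places no restriction on their size. Our main result, Theorem 11, is that one mask per differing entry is essentially enough. If $A$ and $B$ differ in $S$ entries, then

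$$N_1(A,B)\le S+o(mn)\qquad\text{as }\min(m,n)\to\infty,$$

uniformly over all pairs and all margins. A dimension count shows that generic pairs need at least $S-(m+n-1)$ masks, even if the entries may leave $[0,1]$. For such pairs the range restriction therefore costs only $o(mn)$ extra steps.

Our second result, Theorem 13, holds for all dimensions and all $0<s\le1$. Let $\omega(B-A)$ be the least total size of masks whose sum is $B-A$. Then

$$\omega(B-A)/s\le N_s(A,B)\le\omega(B-A)/s+O(mn).$$

Section 2 reviews earlier work, and Section 3 gives the definitions and an example. Section 4 builds three operations from masks. Section 5 combines them to obtain a bound of the right order, and Section 6 gives the construction behind the sharp constant. The main theorems are proved in Section 7, and Section 8 lists open questions.

## 2. RELATED WORK

For 0–1 matrices, connectivity under swaps is due to Ryser [2]. Walkup [3] expressed the swap distance through cycle decompositions, and Ref. [4] extends his formula to other degree sequences. Upper bounds on the diameter are studied in Refs. [5,6]. Rapallo and Yoshida [7] proved connectivity for integer tables with positive cell bounds. These results concern moves of unit size. The number of such moves grows when the grid of values is refined, so they give no finite bound for real entries.

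Markov chains with real-valued $2\times2$ moves are analyzed in Refs. [8,9], and rapid mixing of the binary chain for all margins was recently proved in Ref. [10]. Work on the diameters of transportation polytopes [11,12] counts a move along a cycle of any length as one step.

We have found no published bound for $N_s$. Adapting the cycle argument of Refs. [3,4] gives $N_1=O(mn\min(m,n))$, since there can be about $mn$ cycles and each can be long. Our results remove the factor $\min(m,n)$ and determine the leading constant.

Several of our tools are known. Splitting a cycle along a chord and merging cycles with opposite signs follow Refs. [3,4]. Pushing along a cycle until an entry disappears is standard in rounding [13]. Lemma 7 uses the vertex argument of Ref. [14]. Lemma 9 combines an ordering argument in the spirit of Ref. [15], sampling as in Ref. [16], and a theorem of Erdős [17]. Lemma 10 uses the northwest corner rule for transportation problems and the idea of perfect bin packing [18].

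## 3. DISTANCE BETWEEN MATRICES

### 3.1. Basic Definitions

Throughout, $m,n\ge2$, $V=m+n$ and $0<s\le1$. Constants in $O(\cdot)$ are absolute. A *line* is a row or a column. A matrix is *feasible* if its entries lie in $[0,1]$, and *balanced* if all its line sums are zero. We write $\|D\|_0$ for the number of nonzero entries of $D$. The sum of their absolute values is $\|D\|_1$, also called the *mass*, and the largest absolute value is $\|D\|_\infty$.

A *mask* of *size* $|\alpha|$ is a matrix $\alpha(e_i-e_{i'})(e_j-e_{j'})^T$ with $i\ne i'$ and $j\ne j'$. A *path* is a sequence of feasible matrices in which consecutive matrices differ by a mask.

TASK 1: *Given feasible matrices $A$ and $B$ with the same line sums, join them by a path with as few masks as possible, each of size at most $s$.*

The optimum is $N_s(A,B)$. We build paths from both ends. We keep a pair $X,Y$ of feasible matrices with the same line sums, initially $A,B$, and write $D=Y-X$. A matrix $Z$ can be subtracted from $D$ *on the left*, by moving from $X$ to $X+Z$, or *on the right*, by moving from $Y$ to $Y-Z$. The path is complete when $D=0$.

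We say that $Z$ *conforms* to $D$ if each $Z_{ij}$ lies between $0$ and $D_{ij}$. In that case both $X+Z$ and $Y-Z$ are feasible.

### 3.2. Cycles

We regard the cells as the edges of the complete bipartite graph on the rows and columns. A *cycle matrix* has entries $+1$ and $-1$ alternately along a cycle of length $2k\ge4$, and zeros elsewhere. The *digraph* of $D$ has an arc from row $i$ to column $j$ if $D_{ij}>0$, and the reverse arc if $D_{ij}<0$.

The digraph of a nonzero balanced matrix has a directed cycle. Repeatedly subtracting the largest conforming multiple of such a cycle gives a *cycle decomposition* $D=\sum_p\alpha_pC_p$. It has at most $\|D\|_0$ terms, its weights $\alpha_p$ are positive, and every partial sum conforms to $D$. The weights are integers if $D$ is an integer matrix.

For balanced $D$, let $\omega(D)$ be the least total size of masks with sum $D$. This is the value of a linear program, and it defines a norm. A cycle matrix of length $2k$ is a sum of $k-1$ masks of size one, so

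$$\|D\|_1/4\le\omega(D)\le\|D\|_1/2.\tag{1}$$

### 3.3. Example

Let

$$A=\begin{bmatrix}1&0&1/2\\1/2&1&0\\0&1/2&1\end{bmatrix},\qquad B_{ij}=1-A_{ij}.$$

Every nonzero mask that can be applied to $A$ or $B$ involves an entry $1/2$, and so has size at most $1/2$. It corrects none of the differing entries, and it spoils an entry on which the matrices agree. The same holds if each entry is replaced by a large constant square block. Thus a rate of one corrected entry per mask can only be achieved on average, over a long sequence of masks.

## 4. LOCAL MODIFICATIONS

### 4.1. Adding a Cycle: `Cycle`

LEMMA 1: Let $C$ be a cycle matrix of length $2k$, and let $0\le\alpha\le1/2$. If $X$ and $X+\alpha C$ are feasible, they are joined by a path of $k-1$ masks of size $\alpha$.

PROOF: For $k=2$, the matrix $\alpha C$ is a mask. For $k\ge3$, choose a chord $(i,j)$ of the cycle. It splits $C$ into two shorter cycle matrices, $C=C'+C''$, with $C'_{ij}=1$ and $C''_{ij}=-1$. Their lengths $2k'$ and $2k''$ satisfy $k'+k''=k+1$.

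If $X_{ij}\le1/2$, then $X+\alpha C'$ is feasible. Otherwise $X+\alpha C''$ is feasible. Passing through this matrix and using induction takes $(k'-1)+(k''-1)=k-1$ masks. □

### 4.2. Cancelling a Small Entry: `Cancel`

Put $h=s/3$, and call an entry of $D$ *small* if $0<|D_{ij}|\le h$. Color a small entry *left* if $X_{ij}-h\operatorname{sgn}D_{ij}\in[0,1]$, and *right* otherwise. Since $3h\le1$, a right entry satisfies $Y_{ij}+h\operatorname{sgn}D_{ij}\in[0,1]$.

LEMMA 2: Suppose that the small entries of one color contain a cycle of length $2k$, not necessarily directed. Then $k-1$ masks of size at most $h$ suffice to decrease $\|D\|_0$ without increasing $\|D\|_1$.

PROOF: Choose the sign of the cycle matrix $C$ so that it agrees in sign with $D$ in at least $k$ cells. Let $\alpha\le h$ be the least value of $|D_{ij}|$ in these cells. Subtract $\alpha C$ from $D$ on the side named by the color.

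In the agreeing cells the change conforms to $D$. In the other cells the color guarantees that the new value lies in $[0,1]$. Hence Lemma 1 applies. One entry of $D$ vanishes and no new one appears. At least as many absolute values decrease by $\alpha$ as increase by $\alpha$. □

To find cycles we use two standard facts [19]. A graph on $V$ vertices with at least $V^{3/2}$ edges has a 4-cycle. One with at least $2V$ edges has a subgraph of minimum degree at least three, and hence a cycle of length $O(\log V)$.

### 4.3. Exchanging Between Two Rows: `Exchange`

LEMMA 3: Suppose that $\delta>0$ and

$$D_{ij}\ge\delta,\qquad D_{i'j}\le-\delta,\qquad D_{i'j'}-D_{ij'}\ge\delta.\tag{2}$$

Then $\delta(e_i-e_{i'})(e_j-e_{j'})^T$ can be subtracted from $D$ with at most two masks of total size $\delta$. The two entries in column $j'$ stay in the interval that they spanned. The mass decreases by at least $2\delta$, and at most one new nonzero entry appears.

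PROOF: We have $D_{i'j'}-D_{ij'}=(X_{ij'}-X_{i'j'})+(Y_{i'j'}-Y_{ij'})$. Thus $\delta=\delta'+\delta''$ with

$$0\le\delta'\le(X_{ij'}-X_{i'j'})_+,\qquad 0\le\delta''\le(Y_{i'j'}-Y_{ij'})_+.$$

Subtract the part of size $\delta'$ on the left and the part of size $\delta''$ on the right. In column $j$ the changes conform to $D$. In column $j'$, each changed entry of $X$ or $Y$ stays between the two old entries of that matrix. Both matrices therefore remain feasible.

The two entries of $D$ in column $j'$ keep their sum and stay in their interval, so their mass does not increase. At least one of them was already nonzero. The mass of column $j$ decreases by $2\delta$. □

An exchange is available whenever the average nonzero entry is large compared with $\delta$, however sparse the matrix is.

LEMMA 4: If $D$ is balanced and $\|D\|_1>144\,\delta\|D\|_0$, then some $i,i',j,j'$ satisfy (2).

PROOF: Scale so that $\delta=1$, and suppose that (2) has no solution. Let row $D_i$ have $d_i$ nonzero entries and mass $\rho_i$.

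Call two rows *opposite* if, in some column, one has an entry at least $1$ and the other an entry at most $-1$. The difference of two opposite rows, taken in a suitable order, has all entries below $1$. Its sum is zero, so $\|D_i-D_{i'}\|_1\le2(d_i+d_{i'})$.

Call row $i$ *heavy* if $\rho_i>18d_i$. For opposite heavy rows,

$$\|D_i-D_{i'}\|_1\le\frac{\rho_i+\rho_{i'}}9\le\frac{2\rho_i+\|D_i-D_{i'}\|_1}9,$$

and hence

$$\|D_i-D_{i'}\|_1\le\rho_i/4.\tag{3}$$

An entry is *major* if it lies in a heavy row and has absolute value at least $1$. The other entries are *minor*, and their total mass is at most $18\|D\|_0$. A column is *good* if at most a quarter of its mass is minor. All entries other than the major entries of good columns then have total mass at most $72\|D\|_0$.

Fix a heavy row $i$. Let $R$ consist of $i$ and all heavy rows opposite to it. Consider a major entry $x=D_{ij}$ in a good column, say with $x\ge1$; the negative case is symmetric. Let $p$ and $\nu$ be the positive and negative masses of column $j$ in the rows of $R$.

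Every major negative entry of the column lies in a row of $R$. Since the column is good and sums to zero, $\nu\ge p/2$. The sum $\sum_{i'\in R}|D_{i'j}-x|$ is at least $\nu$, and also at least $|R|x-p+\nu$. Averaging the two bounds shows that it is at least $|R|x/2$.

Sum over these columns and use (3). The major entries of row $i$ in good columns have mass at most $\rho_i/2$. Therefore $\|D\|_1\le\|D\|_1/2+72\|D\|_0$, a contradiction. □

## 5. A BOUND OF THE RIGHT ORDER

### 5.1. Sparse Differences

We first use exchanges to make all directed cycles short.

LEMMA 5: With $S=\|D\|_0$, we have $N_s(X,Y)=O(S^{3/2}\log V+\|D\|_1/s)$.

PROOF: We perform a sequence of *transfers*. Initially, and after each transfer, we freeze every row with more than $\sqrt S$ nonzero entries. Transfers never change a frozen row. A column is *settled* if its entries in the unfrozen rows are all nonnegative or all nonpositive.

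A transfer in an unsettled column $j$ takes unfrozen rows with $D_{ij}>0>D_{i'j}$. Both rows sum to zero, so some column $j'$ has $D_{i'j'}>D_{ij'}$. Apply Lemma 3 with

$$\delta=\min(D_{ij},\,-D_{i'j},\,D_{i'j'}-D_{ij'}),$$

and repeat until $D_{ij}$ or $D_{i'j}$ is zero.

Every exchange but the last swaps the two entries of its column $j'$, after which that column is no longer eligible. Thus a transfer has at most $2\sqrt S$ exchanges. The last exchange removes a nonzero entry and creates at most one, so $\|D\|_0$ does not increase. In particular, there are never more than $\sqrt S$ frozen rows. By the interval property in Lemma 3, settled columns stay settled.

When $r$ columns are unsettled, choose one with at most $S/r$ nonzero entries and settle it by at most $S/r$ transfers. All columns are settled after $O(S\log V)$ transfers. An exchange takes at most $2+\delta/s$ masks of size at most $s$, and the values $\delta$ sum to at most $\|D\|_1/2$. This phase is therefore within the stated bound.

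Now take a cycle decomposition of the remaining difference. Two consecutive rows of a directed cycle have opposite signs in a column, so one of them is frozen. Hence each cycle has length $2k$ with $k\le2\sqrt S$.

Split a term $\alpha C$ into $\lceil2\alpha/s\rceil$ equal parts and apply Lemma 1. This takes at most $2\sqrt S+2k\alpha/s$ masks. There are at most $S$ terms, and the numbers $2k\alpha$ sum to the remaining mass. □

### 5.2. General Differences

LEMMA 6: $N_s(X,Y)=O(\|D\|_0+\|D\|_1/s+V^{3/2}\log V)$.

PROOF: Let $h=s/3$, $\delta=h/288$ and $\Psi=\|D\|_0+\|D\|_1/\delta$. While $\|D\|_0\ge8V$, we decrease $\Psi$ by at least one, without increasing the mass, as follows.

If $\|D\|_1>144\delta\|D\|_0$, apply Lemmas 4 and 3, at a cost of at most two masks.

Otherwise $\|D\|_1\le h\|D\|_0/2$, so at least half of the nonzero entries are small. One color has at least $\|D\|_0/4\ge2V$ entries. Apply Lemma 2 to a shortest cycle of that color. This costs one mask if $\|D\|_0\ge4V^{3/2}$, and $O(\log V)$ masks otherwise. In the latter case $\Psi\le145\|D\|_0<580V^{3/2}$, so that case occurs $O(V^{3/2})$ times.

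When $\|D\|_0<8V$, finish with Lemma 5. □

### 5.3. Wide Matrices

The term $V^{3/2}\log V$ is too large when $n$ is much larger than $m$. We avoid it by working on a few columns at a time.

LEMMA 7: Let $L\ge1$ be an integer. A balanced matrix $D$ is a sum of at most $n/(Lm)+1$ balanced matrices $D^p$, each conforming to $D$ and having at most $(L+2)m$ nonzero columns, such that

$$\sum_p\|D^p\|_0\le\|D\|_0+mn/L.$$

PROOF: Ignore the zero columns, and suppose that $n'>(L+2)m$ columns remain. Consider the polytope

$$\Big\{\theta\in[0,1]^{n'}:\ D\theta=0,\ \sum_j\theta_j=(L+1)m\Big\}.$$

It contains a constant vector. Its equations have rank at most $m$, because the rows of $D$ add up to the zero vector. A vertex $\theta$ therefore has at most $m$ fractional coordinates. It has at least $Lm$ coordinates equal to one, and at most $(L+2)m$ nonzero coordinates.

Split off $D\operatorname{diag}(\theta)$ and repeat with the remainder. Each split removes at least $Lm$ columns and counts at most $m^2$ entries twice. There are at most $n/(Lm)$ splits. □

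The terms have matching signs. Hence $X+D^1+\dots+D^p$ is feasible for every $p$, and the masses of the terms sum to $\|D\|_1$.

LEMMA 8: $N_s(X,Y)=O(mn+\|D\|_1/s)$.

PROOF: By transposing, assume $m\le n$. Use Lemma 7 with $L=1$. There are at most $2n/m$ terms, each within a submatrix with at most $3m$ columns. Lemma 6, applied to that submatrix, realizes $D^p$ with $O(m^2+\|D^p\|_1/s)$ masks. □

## 6. CORRECTING LARGE ENTRIES

In this section $s=1$. When many entries are small, Lemma 2 corrects one of them with a single mask. We now obtain nearly the same rate when many entries are large.

### 6.1. Finding a Cycle of Blocks

We use the following theorem of Erdős [17]. For all integers $r,M$ and all $\kappa>0$, a subset of density at least $\kappa$ in a product of $r$ sufficiently large finite sets contains a product of $r$ sets of size $M$. The case of factors of unequal sizes follows from the equal case by averaging over subsets.

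LEMMA 9: For every $0<\eta<1$ there is an integer $g\ge2$ such that the following holds for all positive integers $q,M$, once $m$ and $n$ are sufficiently large in terms of $\eta,q,M$. Let $D\in[-1,1]^{m\times n}$ be balanced, with $\|D\|_1\ge\eta mn$. Then, for some $2\le k\le g^2$, there are disjoint row sets $I_t$ and disjoint column sets $J_t$, $t\in\mathbb Z_k$, each of size $M$, such that

1. $D_{ij}\ge1/g$ on $I_t\times J_t$, and $D_{ij}\le-1/g$ on $I_t\times J_{t+1}$;
2. $\lfloor q|D_{ij}|\rfloor$ is constant on each of these $2k$ blocks.

PROOF: Let $g=\lceil256/\eta^2\rceil$ and $w=g^2$. Let $Z$ be a uniformly random $w\times w$ submatrix of $D$, and let $H$ be the sum of the absolute values of its line sums. Each line sum consists of $w$ samples, drawn without replacement from numbers in $[-1,1]$ with mean zero. Its second moment is at most $w$. Thus $\mathrm E[H]\le2wg=2w^2/g$.

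Let $F$ be the event that the entries with $|Z_{ij}|\ge1/g$ contain a directed cycle. If $F$ fails, give the $2w$ lines the distinct heights $1/(2w),2/(2w),\dots,1$, increasing along the arcs of these entries. Write $\tau_i$ for the row heights and $\tau'_j$ for the column heights. Then

$$H\ge\sum_{i,j}Z_{ij}(\tau'_j-\tau_i)\ge\sum_{i,j}|Z_{ij}|\,|\tau'_j-\tau_i|-2w^2/g.$$

At most $\eta w^2/4$ cells have $|\tau'_j-\tau_i|<\eta/16$. Hence, when $F$ fails,

$$\|Z\|_1\le\frac{\eta w^2}4+\frac{16}\eta\Big(H+\frac{2w^2}g\Big).$$

Taking expectations gives $\eta w^2\le\mathrm E\|Z\|_1\le w^2\Pr(F)+\eta w^2/2$, so $\Pr(F)\ge\eta/2$.

A cycle in the event $F$ is a tuple of distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$, with $D_{i_tj_t}\ge1/g$ and $D_{i_tj_{t+1}}\le-1/g$. Its *type* consists of $k\le w$ and the $2k$ values $\lfloor q|D_{ij}|\rfloor$ along it. The number of types and the number of tuples in $Z$ are bounded in terms of $\eta$ and $q$.

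By the union bound, the cycles of some type have density at least $\kappa(\eta,q)>0$ in $\{1,\dots,m\}^k\times\{1,\dots,n\}^k$. The theorem of Erdős gives the sets $I_t,J_t$. They are disjoint because every tuple in their product has distinct rows and distinct columns. □

### 6.2. Circulating Through a Buffer Row

We use one row as a buffer and pass an amount slightly less than one around it many times. A mask that corrects an entry has its size dictated by the data. We must therefore group such masks into portions with almost equal totals. The grouping comes from the following count.

For integers $1\le x\le y$, cut the interval $[0,y]$ at the points of $p+x\mathbb Z$. Let $\mathcal P(x,y)$ be the multiset of the lengths of the parts, collected over $p=1,\dots,x$. These are the positive lengths of $[e,e+x]\cap[0,y]$ for $e\in\mathbb Z$. Thus

$$\mathcal P(x,y)=\{1,1,2,2,\dots,x-1,x-1,\underbrace{x,\dots,x}_{y-x+1}\}.\tag{4}$$

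It has $x+y-1$ elements, and changing $y$ affects only the multiplicity of $x$.

LEMMA 10: Let $0<\eta<1$, and let $m$ and $n$ be sufficiently large in terms of $\eta$. If $\|Y-X\|_1\ge\eta mn$, then for some $r\ge1$ there is a path of $r$ masks from $X$ to a matrix $X'$ with

$$\|Y-X'\|_0\le\|Y-X\|_0-(1-\eta)r.$$

PROOF: Take $g$ from Lemma 9, and set

$$\ell=\lceil12/\eta\rceil,\qquad b=\ell g^3,\qquad P=g^5b,\qquad T=\ell P,$$

$$q=8Tg^2b\ell,\qquad\lambda=1/(g\ell),\qquad c=(1-2\lambda)q.$$

Both $q/g$ and $c$ are integers, and $c\ge q/2$. The construction below uses a number of rows bounded in terms of $\eta$. Apply Lemma 9 with $M$ larger than this bound and larger than $b$. Keep only $b$ columns of each $J_t$, and let $J$ be their union.

Fix a *buffer row* $z\in I_1$. A *new row* means a row other than $z$ that is used for no other purpose.

*Step 1: resetting the buffer.* The entries $X_{zj}$, $j\in J$, can be changed to any other values in $[0,1]$ with the same sum, using at most $P$ masks and $P$ new rows.

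Indeed, it suffices to make at most $kb$ shifts from an entry above its target to an entry below its target. Divide each shift into $g$ parts of size $\alpha\le1/g$. To shift $\alpha$ from $j$ to $j'$, choose distinct columns $j=j_0,j_1,\dots,j_f=j'$, with $f\le k$, each in the class following that of its predecessor.

For each $e<f$, with $j_e\in J_t$, take a new row in $I_t$. In that row add $\alpha$ in column $j_e$ and subtract it in column $j_{e+1}$. These changes conform to $D$. Together with the shift in row $z$ they form $\alpha$ times a cycle matrix, which Lemma 1 realizes with $f$ masks. The total is at most $k^2bg\le P$.

Initially $X_{zj}\le1-1/g$ on $J_1$ and $X_{zj}\ge1/g$ on $J_2$. Since $b/g\ge k$, the sum of the buffer over $J$ lies in $[k,kb-k]$. All our operations preserve this sum. A reset can therefore give any $k$ chosen buffer entries any values in $[0,1]$.

*Step 2: the schedule.* A *move* of size $x$ on a pair $(j,j')\in J_t\times J_{t+1}$, using a row $i\in I_t$, adds the mask $x(e_i-e_z)(e_j-e_{j'})^T$ to $X$. It shifts $x$ from $j$ to $j'$ in the buffer, and brings both $D_{ij}$ and $D_{ij'}$ toward zero.

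For each of the $b^k$ tuples $(j_1,\dots,j_k)\in J_1\times\dots\times J_k$ we run $T\cdot q!$ *rounds*. A round *visits* the pairs $(j_1,j_2),(j_2,j_3),\dots,(j_k,j_1)$ in this order. Before each batch of $T$ rounds, reset the buffer to $1-\lambda$ at $j_1$ and to $\lambda$ at $j_2,\dots,j_k$.

Each pair receives $v=T\,q!\,b^{k-2}$ visits, and there are $U=kb^2v$ visits in all. The resets use at most $U/\ell$ masks.

Fix $t$. Let $a\le a'$ be the values of $\lfloor q|D_{ij}|\rfloor$ on the two blocks in the rows $I_t$, and put $u=\min(a,c)$. Then $a'\le q$, $u\ge q/g$ and $u\ge a/2$.

Divide the $p$th visit to a pair in $J_t\times J_{t+1}$ into *slots* by cutting $[0,c]$ at the points of $p+u\mathbb Z$. A visit has at most $g+2\le2g$ slots. Over all visits to the pair, the slot lengths form $v/u$ copies of $\mathcal P(u,c)$. We will fill each slot of length $x$ with a move whose size is within $2b/q$ of $x/q$.

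*Step 3: the supply of moves.* For $p=1,\dots,a$, consider the following *pattern*. Divide $[0,\ell a']$ into $\ell$ *long* intervals of length $a'$. Also cover it by the *short* intervals $[0,p],[p,p+a],[p+a,p+2a],\dots$, of which at most $\ell g+2\le b$ are needed. A *piece* is an intersection of a short and a long interval that has positive length. Over all $p$, the lengths of the pieces form $\ell$ copies of $\mathcal P(a,a')$.

To place a pattern in a new row of $I_t$, order each column class cyclically. Assign the short intervals to consecutive cells of the block with value $a$, and the long intervals to consecutive cells of the other block. Each piece then belongs to a pair in $J_t\times J_{t+1}$.

For every $p$ and each of the $b^2$ choices of the two starting columns, place the pattern in $v/(u\ell)$ new rows. This number is an integer. The lengths of the pieces belonging to any one pair then form $v/u$ copies of $\mathcal P(a,a')$.

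We next determine the sizes of the corresponding moves. In a pattern row, give each assigned cell the *budget* $|D_{ij}|$, except that the first short cell gets $p/q\le|D_{ij}|$. Go through the pieces from left to right. The size of a piece is the smaller of the remaining budgets of its two cells, and it is subtracted from both.

If the budgets were the interval lengths divided by $q$, the sizes would be exactly the piece lengths divided by $q$. The actual budget vector is within $2b/q$ of that vector in the $1$-norm. The update

$$(x,x')\mapsto((x-x')_+,(x'-x)_+)$$

does not increase distances in this norm. Hence every size is within $2b/q$ of the length of its piece divided by $q$.

Once the sizes are fixed, any subset of these moves, in any order, changes the pattern row in a conforming way.

*Step 4: filling the slots.* On each pair, match pieces to slots of the same length, using (4).

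If $a'\le c$, then $u=a$ and every piece gets a slot. All remaining slots have length $a$. Fill each of them with a move of size $\min(|D_{ij}|,|D_{ij'}|)$ in a new row $i\in I_t$. This size is within $1/q$ of $a/q$, and the move makes an entry of $D$ zero.

If $a'>c$, then $\mathcal P(u,c)$ is contained in $\mathcal P(a,a')$, so every slot gets a piece. The remaining pieces are skipped. Their number on one pair is

$$\frac vu\,(a+a'-u-c)\le\frac vu\cdot2(q-c)\le\frac{4v}\ell.$$

Over all $t$, there are at most $4U/\ell$ skipped pieces. Since $a\le2u$, there are at most $2U/\ell$ pattern rows.

*Step 5: feasibility.* Execute the schedule, omitting moves of size zero. Outside row $z$ the moves conform to $D$.

If every slot of length $x$ had size exactly $x/q$, each visit would shift $1-2\lambda$. The $k$ active buffer entries would then stay in $[\lambda,1-\lambda]$. Between two resets, each of them takes part in $2T$ visits. Its deviation from this ideal course is thus at most

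$$2T\cdot2g\cdot\frac{2b}q=\lambda.$$

So every matrix on the path is feasible. The error in a single visit is less than $1-2\lambda$, so every visit contains a nonzero move.

*Step 6: counting.* Let $r_0\ge U$ be the number of nonzero moves executed. The total number of masks satisfies $r_0\le r\le r_0+U/\ell$.

In the left-to-right calculation of Step 3, each piece of positive size exhausts a budget that was positive before it. Different pieces thus exhaust different budgets. The entry of $D$ in such a cell is zero at the end of the path, unless the cell is the first short cell of its row or belongs to a skipped piece. Each additional move of Step 4 also makes its own entry zero. Hence at least $r_0-2U/\ell-8U/\ell$ nonzero entries vanish.

New nonzero entries can remain only in the buffer, and there are at most $kb\le P\le U/\ell$ of them. The net decrease of $\|D\|_0$ is at least

$$r_0-11U/\ell\ \ge\ r-12U/\ell\ \ge\ (1-\eta)r.\qquad\square$$

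## 7. ANALYSIS OF THE DISTANCE

### 7.1. One Mask per Differing Entry

THEOREM 11: For every $\varepsilon>0$ there is an $m_0$ with the following property. If $m,n\ge m_0$ and $A,B\in[0,1]^{m\times n}$ have the same row and column sums, then

$$N_1(A,B)\le\|B-A\|_0+\varepsilon mn.$$

The same bound holds for $N_s(A,B)$ whenever $\|B-A\|_\infty\le s$.

PROOF: Assume $m\le n$, and write $S=\|B-A\|_0$. Fix $0<\eta\le1/2$ and $L=\lceil1/\eta\rceil$, and let $m$ be sufficiently large in terms of $\eta$.

Suppose first that $n\le(L+2)m$. Then $V^{3/2}\log V=o(mn)$. While $\|D\|_0\ge4\eta mn$, do one of the following.

1. If at least $\eta mn$ entries satisfy $0<|D_{ij}|\le1/3$, one color has at least $V^{3/2}$ entries and contains a 4-cycle. Apply Lemma 2, which decreases $\|D\|_0$ with one mask.
2. Otherwise at least $3\eta mn$ entries exceed $1/3$ in absolute value. Then $\|D\|_1\ge\eta mn$, and we apply Lemma 10.

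In both cases $\|D\|_0$ decreases by at least $1-\eta$ times the number of masks used. The loop therefore ends after at most $S/(1-\eta)\le S+2\eta mn$ masks. At that point $\|D\|_1\le\|D\|_0<4\eta mn$, and Lemma 6 finishes with $O(\eta mn)$ masks. The total is $S+O(\eta mn)$.

If $n>(L+2)m$, use Lemma 7. There are at most $2n/(Lm)$ terms. Apply the first case to each term, in a submatrix with exactly $(L+2)m$ columns. The total is at most

$$S+\frac{mn}L+\frac{2n}{Lm}\cdot O\big(\eta(L+2)m^2\big)=S+O(\eta mn).$$

Taking $\eta$ small enough proves the first claim.

For the second claim, choose for each cell an interval of length $s$ in $[0,1]$ that contains $A_{ij}$ and $B_{ij}$. Translate and scale these intervals to $[0,1]$. The two resulting matrices have equal line sums, and a path between them maps back to a path with masks of size at most $s$. □

### 7.2. Lower Bound

THEOREM 12: Let $A\in(0,1)^{m\times n}$, and let $W$ be the space of balanced matrices that vanish outside a given set of $S$ cells. For Lebesgue almost every $D\in W$ such that $A+D$ is feasible,

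$$N_1(A,A+D)\ge\dim W\ge S-(m+n-1).$$

Consequently, the maximum of $N_1(A,B)$ over feasible pairs with equal line sums is $(1+o(1))mn$ as $\min(m,n)\to\infty$.

PROOF: The line sums impose at most $m+n-1$ independent conditions, which gives the bound on $\dim W$. A sum of fewer than $\dim W$ masks lies in one of finitely many subspaces of dimension less than $\dim W$. These subspaces meet $W$ in a null set.

The matrices $D\in W$ with $A+D$ feasible include a neighborhood of zero. Taking all $mn$ cells thus gives pairs at distance at least $(m-1)(n-1)$. Theorem 11 gives the matching upper bound. □

### 7.3. Masks of Bounded Size

THEOREM 13: For all $m,n\ge2$, all $0<s\le1$, and all $A,B\in[0,1]^{m\times n}$ with the same row and column sums,

$$\frac{\omega(B-A)}s\le N_s(A,B)\le\frac{\omega(B-A)}s+O(mn).$$

PROOF: The lower bound follows from the definition of $\omega$. For the upper bound, put $K=\lfloor1/s\rfloor+1$, so that $1/K\le\min(s,1/2)$.

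Consider the polytope of matrices with the line sums of $A$ whose entries lie between $\lfloor KA_{ij}\rfloor/K$ and $\lceil KA_{ij}\rceil/K$. A vertex $A'$ has fewer than $m+n$ entries outside $K^{-1}\mathbb Z$. Choose $B'$ from $B$ in the same way. Let $Z$ be a balanced integer matrix of largest mass that conforms to $K(B'-A')$, and put $R=K(B'-A')-Z$.

By maximality, every directed cycle of $R$ has an entry with $0<|R_{ij}|<1$. There are fewer than $2(m+n)$ such entries. The weights in a cycle decomposition of $R$ therefore sum to at most $2(m+n)$, and

$$\|R\|_1\le2(m+n)\cdot2\min(m,n)\le8mn.$$

Lemma 8 joins $A$ to $A'$, $A'+Z/K$ to $B'$, and $B'$ to $B$ with $O(mn)$ masks of size at most $s$. By (1) and $K\le1/s+1$,

$$\omega(Z)\le K\omega(B-A)+O(mn)\le\omega(B-A)/s+O(mn).$$

It remains to join $A'$ to $A'+Z/K$. Give a cycle matrix of length $2k$ the *cost* $k-1$. A basic optimal solution of the program for $\omega(Z)$ has at most $mn$ masks. Rounding their coefficients toward zero leaves a balanced integer matrix of mass at most $4mn$. Decomposing that matrix into cycles, we see that $Z$ is a sum of cycle matrices, with repetitions, of total cost at most $\omega(Z)+2mn$.

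Among the sums obeying this cost bound, take one of least total length. Suppose that two of its terms, of lengths $2k$ and $2k'$, have opposite signs in a cell. Their sum has mass at most $2k+2k'-2$. It is either zero or has a cycle decomposition of cost at most $k+k'-2$. Replacing the two terms decreases the length without increasing the cost, a contradiction.

Thus all partial sums conform to $Z$. Applying Lemma 1 with $\alpha=1/K$ to each term gives a path of at most $\omega(Z)+2mn$ masks. □

## 8. CONCLUDING REMARKS

We have turned the irreducibility theorem for `Mask` into bounds on the length of a path. With unrestricted masks and both dimensions large, the largest distance is asymptotically the dimension of the space of balanced matrices. With masks of bounded size, a linear program determines every distance up to $O(mn)$.

Several questions remain. The threshold $m_0(\varepsilon)$ given by Section 6 is far beyond the size of practical data, although Theorem 13 holds in all dimensions. We do not know whether the error term in Theorem 11 can be reduced to $O(m+n)$. For fixed $s<1$, our bounds give the order of the largest distance but not its exact coefficient of $mn$.

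Finally, our paths are chosen with knowledge of both endpoints. They give no upper bound on the mixing time of the Metropolis method of Ref. [1], whose target distribution also penalizes changes in the variances or value distributions of the lines.

## REFERENCES

[1] M. Ojala, N. Vuokko, A. Kallio, N. Haiminen, and H. Mannila, Randomization methods for assessing data analysis results on real-valued matrices, Stat Anal Data Min 2(4) (2009), 209–230.

[2] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, Can J Math 9 (1957), 371–377.

[3] D. W. Walkup, Minimal interchanges of (0,1)-matrices and disjoint circuits in a graph, Can J Math 17 (1965), 831–838.

[4] P. L. Erdős, Z. Király, and I. Miklós, On the swap-distances of different realizations of a graphical degree sequence, arXiv:1205.2842, 2012.

[5] R. A. Brualdi and J. Shen, Disjoint cycles in Eulerian digraphs and the diameter of interchange graphs, J Combin Theory Ser B 85 (2002), 189–196.

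[6] J. Shen and R. Yuster, A note on the number of edges guaranteeing a $C_4$ in Eulerian bipartite digraphs, Electron J Combin 9 (2002), N6.

[7] F. Rapallo and R. Yoshida, Markov bases and subbases for bounded contingency tables, arXiv:0905.4841, 2009.

[8] P. Diaconis, G. Lebeau, and L. Michel, Gibbs/Metropolis algorithms on a convex polytope, arXiv:1104.0749, 2011.

[9] A. Smith, Analysis of convergence rates of some Gibbs samplers on continuous state spaces, arXiv:1108.5415, 2011.

[10] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636, 2026.

[11] G. Brightwell, J. van den Heuvel, and L. Stougie, A linear bound on the diameter of the transportation polytope, Combinatorica 26 (2006), 133–139.

[12] S. Borgwardt, J. A. De Loera, E. Finhold, and J. Miller, The hierarchy of circuit diameters and transportation polytopes, Discrete Appl Math 240 (2018), 8–24.

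[13] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, Dependent rounding and its applications to approximation algorithms, J ACM 53 (2006), 324–360.

[14] V. S. Grinberg and S. V. Sevast'yanov, Value of the Steinitz constant, Funct Anal Appl 14 (1980), 125–126.

[15] H. Huang, J. Ma, A. Shapira, B. Sudakov, and R. Yuster, Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs, arXiv:1202.2602, 2012.

[16] M. A. Bender and D. Ron, Testing properties of directed graphs: acyclicity and connectivity, Random Struct Algorithms 20 (2002), 184–205.

[17] P. Erdős, On extremal problems of graphs and generalized graphs, Israel J Math 2 (1964), 183–190.

[18] E. G. Coffman, Jr. and G. S. Lueker, Probabilistic Analysis of Packing and Partitioning Algorithms, New York, Wiley, 1991.

[19] B. Bollobás, Extremal Graph Theory, London, Academic Press, 1978.
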